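# Reservoir Stability with Conceptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conceptor change point detection learns a matrix from a baseline window and inserts it into the loop of an echo state network. The network is scaled to forget its initial state before the insertion, and is presumed to do so afterward. We determine when this presumption holds for every linear reservoir. For an arbitrary stationary baseline, a single inequality between forecasts and their revisions is necessary and sufficient. For a VAR(1) baseline, it says that no linear combination of the data is more than half predictable, and beyond this threshold the worst growth rate is found exactly. For Gaussian VAR(1) data below the threshold, the training length that protects all reservoirs of size $N$ is of order $N^2\log N$, and we identify the sharp constant. The criterion carries over to tanh networks with weak inputs. An example shows that a loss of stability can make one outlier appear as a permanent change.

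## 1 Introduction

Gade and Rodu (2023) detect changes in a dependent time series $y_t\in\mathbb R^d$ by passing it through a random recurrent network. A conceptor $C$, trained on a baseline window, filters the network state at every step, and a Kolmogorov–Smirnov CUSUM statistic is computed from the cosine similarities between states before and after filtering. Their null theory assumes that these similarities are a stationary function of past innovations. This is plausible when the network forgets its initial state, and the reservoir matrix $W$ is scaled to spectral radius $0.8$ for that purpose.

After training, however, the matrix in the loop is $WC$. Although $\|C\|<1$, the spectral radius is not submultiplicative, and a large Gaussian matrix with spectral radius $0.8$ has norm near $1.6$. The conceptor is also far from arbitrary, since it is computed from the response of $W$ to the baseline. Which baselines guarantee that a stable reservoir remains stable under its own conceptor, and how much training data does the guarantee require?

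Both questions are given sharp answers for linear reservoirs. Theorem 1 characterizes the safe baselines among all stationary processes. Theorem 2 locates the critical training length for Gaussian VAR(1) data. Theorem 3 transfers the characterization to tanh networks.

### 1.1 Stability Under Projection

The usual conditions for forgetting, known as the echo state property, concern a given loop matrix (Jaeger, 2001; Yildiz et al., 2012; Manjunath and Jaeger, 2013). They settle the present question when $\|W\|<1$, but make no use of the way $C$ is learned. Jaeger (2014) studies the stability of conceptor adaptation, which is a different dynamical system.

The closest results are in model reduction, because a conceptor is a soft version of the projection used in proper orthogonal decomposition (POD). Projection can destabilize a stable system, with the numerical range limiting the damage (Embree, 2019), and Prajna (2003) gives a sufficient condition that prevents it. For white noise input the state covariance is the reachability Gramian, and a Lyapunov argument shows that truncation creates no growing modes (Pernebo and Silverman, 1982; Redmann and Pontes Duff, 2022). With frequency weights, the balanced truncation of Enns (1984) can be unstable (Sreeram et al., 1995). Thus the white noise case of Theorem 1 and the possibility of instability are essentially known. No earlier characterization of the safe input processes, or threshold for the sample size, is known to the author.

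### 1.2 Conceptors

Let $W\in\mathbb R^{N\times N}$, $U\in\mathbb R^{N\times d}$ and $b\in\mathbb R^N$. During washout and training the network follows
$$h_t=g(Wh_{t-1}+Uy_t+b).\tag{1}$$
The average of $h_th_t'$ over the $n$ training times is denoted by $R$, and $T_0$ is the combined length of washout and training. For an aperture $\alpha>0$, the conceptor and the filtered network are
$$C=R(R+\alpha^{-2}I)^{-1},\qquad h_t=g(WCh_{t-1}+Uy_t+b).\tag{2}$$
The similarity is $s_t=h_t'Ch_t/(|Ch_t||h_t|)$. A prime denotes transposition, a star conjugate transposition, and $r(\cdot)$ the spectral radius.

## 2 Methodology

### 2.1 Linear Reservoirs

Fix $\rho\in[0,1)$. A *linear reservoir* is a pair $(W,U)$ with $r(W)\le\rho$, run with $g$ the identity and $b=0$. A bias can be included by appending a constant coordinate to the data. Washout is taken to be complete, so the training states are $h_t=\sum_{k\ge0}W^kUy_{t-k}$. The filtered network is stable when $r(WC)<1$.

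A *baseline* is any process for which $\mathbb E[y_{t+k}y_t']$ is finite and does not depend on $t$. Means are not subtracted. The *population conceptor* uses $R=\mathbb E[h_0h_0']$. The worst growth rate $\Lambda$ is the supremum of $r(WC)$ over all linear reservoirs, of all sizes, with their population conceptors.

### 2.2 Predictability of the Baseline

Let $\mathcal H_t$ be the closed complex span in $L^2$ of the coordinates of $y_s$, $s\le t$, and let $P_t$ be the orthogonal projection onto it. For complex $|z|<1$, consider the discounted future $X(z)=\sum_{j\ge0}z^jy_j$. Let $V(z)$ and $D(z)$ be the Hermitian second moment matrices of its forecast $P_{-1}X(z)$ and of the revision $(P_0-P_{-1})X(z)$, respectively. The condition of interest is
$$|z|^2\,V(z)\preceq D(z).\tag{3}$$
Define $q$ as the infimum of $|z|$ over points of the unit disc where (3) fails, and $q_{\mathbb R}$ as the same infimum over real points. Each is set to one if there are no such points.

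For a stationary VAR(1) process $y_t=\Phi y_{t-1}+\varepsilon_t$ with $r(\Phi)<1$, innovation covariance $\Sigma\succ0$ and covariance $\Gamma$, the predictability of Box and Tiao (1977) is
$$c=\max_{a\ne0}\Big(1-\frac{a'\Sigma a}{a'\Gamma a}\Big).$$
It is the largest fraction of the variance of a linear combination that is explained by the past.

## 3 Theory

### 3.1 An Exact Criterion

**Theorem 1.** *Consider any baseline, any aperture, and population conceptors.*

*(a) If (3) holds for all $|z|<1$, then $r(WC)\le\|C\|<1$ for every linear reservoir.*

*(b) Otherwise, some linear reservoir with nilpotent $W$ has $r(WC)>1$.*

*(c) The bound $\Lambda\le(q+q^{-1})/2$ always holds, and $\Lambda\ge(q_{\mathbb R}+q_{\mathbb R}^{-1})/2$ when $q_{\mathbb R}<1$. Here $1/0=\infty$.*

The criterion does not involve $\rho$, so lowering the spectral radius cannot protect all reservoirs from an unsafe baseline.

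**Corollary 1.** *A VAR(1) baseline preserves the stability of every linear reservoir if and only if $c\le1/2$. For $c>1/2$,*
$$\Lambda=\frac1{2\sqrt{c(1-c)}}.$$

For a scalar autoregression, this value agrees with the numerical radius of a shift with one altered weight (Berger and Stampfli, 1967). All proofs are in the supplement.

### 3.2 Length of the Training Window

Even a safe baseline can produce an unsafe sample. Let $N_n$ be the smallest size of a linear reservoir for which the conceptor trained on $h_1,\dots,h_n$, at some aperture, has $r(WC)\ge1$. This random integer depends only on the data and $\rho$.

**Theorem 2.** *Let the baseline be a Gaussian VAR(1) process with $c<1/2$, and put $\kappa=(1-2c)/(1-c)$. As $n\to\infty$,*
$$N_n\sqrt{\frac{\log n}{n}}\ \xrightarrow{P}\ \pi\sqrt{2\kappa}\;\frac{1-\rho}{1+\rho}.$$
*The limit is the same if $r(WC)>1$ is required, or if the aperture is prescribed.*

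Equivalently, the critical training length for reservoirs of size $N$ is
$$n\sim\frac1{\pi^2}\,\frac{1-c}{1-2c}\Big(\frac{1+\rho}{1-\rho}\Big)^2N^2\log N.$$
The constant diverges at the threshold of Corollary 1. For white noise and $\rho=0.8$ it is about $8.2$.

The order has a simple explanation. A reservoir of size $N$ can use about $m=N(1+\rho)/(1-\rho)$ lags. Its stability margin can then be as small as order $m^{-2}$, as for the truncated shift (Haagerup and de la Harpe, 1992), and the sampling error at the worst frequency must fit within that margin.

### 3.3 Nonlinear Reservoirs

Now let $g=\tanh$, with $h_0=0$ and a fixed washout length. A network has the *echo state property* for an input $(y_t)_{t\le0}$ if its recursion has exactly one solution $(h_t)_{t\le0}$.

**Theorem 3.** *Let the baseline be strictly stationary and ergodic, with $|y_t|\le1$.*

*(a) Suppose (3) holds throughout the disc. Fix $U$, $\alpha$ and $W$ with $r(W)<1$, and use weights $(W,\gamma U,0)$ and aperture $\alpha/\gamma$. For small $\gamma>0$, almost surely for all large $n$, filtered trajectories started near the origin approach each other exponentially fast.*

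*(b) Suppose (3) fails somewhere. For all large $N$ there is an open set of parameters $(W,U,b,\alpha)$, meeting $\{r(W)=\rho\}$, on which the following holds. Network (1) has the echo state property for every input. Almost surely for all large $n$, network (2) has it for no input bounded by one.*

For $\rho>0$ and a suitable aperture, the event in (b) has positive probability under dense Gaussian weights rescaled to spectral radius $\rho$. A random reservoir that is much larger than its training window is nevertheless safe with high probability.

**Proposition 1.** *Let $W$ have independent $\mathcal N(0,\rho^2/N)$ entries, independent of $U$, $b$ and the data. With probability at least $1-e^{-Nx^2/2}$, for $x>0$, all apertures satisfy $\|WC\|\le\rho(1+\sqrt{T_0/N}+x)$.*

At $\rho=0.8$, this bound can certify contraction once $N>16T_0$.

## 4 Application Study

### 4.1 Standard Baselines

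White noise has $V=0$ and is safe. A left eigenvector of $\Phi$ shows that $c\ge r(\Phi)^2$. Hence every VAR(1) baseline with $r(\Phi)=0.8$, a nominal setting of Gade and Rodu (2023), has $\Lambda\ge25/24$.

For the scalar moving average $y_t=\varepsilon_t+a\varepsilon_{t-1}$ with $|a|<1$, condition (3) reads $|az|\le|1+az|$. The process is safe exactly when $|a|\le1/2$, and otherwise $\Lambda=|a|+1/(4|a|)$. Its predictability at the threshold is only $1/5$, so one-step predictability does not decide the general case.

For a sinusoid with uniform random phase in independent white noise, $D$ is constant and $V$ is unbounded. Such a baseline is unsafe at every nonzero amplitude. A constant coordinate has a nonzero forecast and no revision, so an uncentered bias gives $\Lambda=\infty$.

### 4.2 One Outlier as a Permanent Change

Take $d=1$, $|y_t|\le1$, $g=\tanh$, $\alpha=4$, at least one washout step, and
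$$W=\begin{pmatrix}0&0\\40&0\end{pmatrix},\qquad U=\gamma\begin{pmatrix}1\\1\end{pmatrix},\qquad b=\begin{pmatrix}b_0\\b_0-20\end{pmatrix},\qquad \tanh b_0=\tfrac12.$$
Network (1) forgets every observation after two steps. At $\gamma=0$ its training states equal $(1/2,1/2)'$, so all entries of $C$ equal $4/9$. In network (2), the first coordinate stays at $1/2$ and the second follows
$$x\mapsto\tanh\{b_0+(160x-100)/9\}.$$
This map sends $[-1,1/2]$ below $-0.9$ and $[0.9,1]$ above $0.99$. The similarity is less than $1/3$ in the lower regime and greater than $0.9$ in the upper one. These strict inequalities persist for small $\gamma>0$, and the run begins by entering the lower regime.

Now replace a single observation by $y_\tau=100/\gamma$. The state moves near $(1,1)'$ and remains in the upper regime forever. The Kolmogorov–Smirnov distance between the similarities before and after the outlier equals one, its largest possible value.

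## 5 Discussion

Whether a conceptor preserves the stability of all linear reservoirs is decided by the predictability of the baseline. The same criterion decides whether POD truncation always keeps eigenvalues in the closed unit disc, as noted after Lemma 1. In practice, $\|WC\|<1$ is an inexpensive sufficient condition that can be checked after training.

Theorems 1 and 2 are worst-case statements, and the reservoirs that attain them may be badly conditioned. They do not estimate how often a sparse random reservoir of moderate size fails, or how a failure affects the bootstrap level. The scaling studied here is the spectral radius scaling in the text of Gade and Rodu (2023); their pseudocode divides by $\max_{|v|=1}v'Wv$ instead. The critical training length for tanh networks, and for baselines beyond VAR(1), remains open.

---

# SUPPLEMENTARY MATERIAL

## Proofs

The proof of Theorem 1 has two steps. Lemma 1 relates conceptors to a numerical range, and Lemma 2 expresses that range through forecasts.

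**Lemma 1.** *Let $R$ be the population or sample second moment matrix of a linear reservoir $(W,U)$, and fix $\alpha$.*

*(a) If $|v^*WRv|\le A\,v^*Rv$ for all $v\in\mathbb C^N$, where $A\ge0$, then $r(WC)\le A\|C\|$.*

*(b) Let $K$ be real with $KRK'$ invertible, and put $M=KWRK'(KRK')^{-1}$. For each $\delta>0$ there is a real invertible $J$ such that the filtered loop matrix of $(JWJ^{-1},JU)$ has spectral radius above $r(M)-\delta$ and no eigenvalue of modulus one.*

*Proof.* (a) A nonzero eigenvalue $\lambda$ of $WC$ is an eigenvalue of $CW$. Let $w^*CW=\lambda w^*$ with $w\neq0$, and put $v=Cw$. Then $v$ is nonzero and lies in the range of $R$. Since $C$ and $R$ commute,
$$v^*WRv=\lambda\,w^*RCw,\qquad 0<v^*Rv\le\|C\|\,w^*RCw.$$
The claim follows.

(b) The new second moment matrix is $JRJ'$. With $G=J'J$, the new loop matrix is similar to $WRG(RG+\alpha^{-2}I)^{-1}$, which is continuous in $G\succeq0$. The matrix $\Pi=RK'(KRK')^{-1}K$ is idempotent. At $G=sK'(KRK')^{-1}K$ the expression therefore equals $s(s+\alpha^{-2})^{-1}W\Pi$, and $W\Pi$ has the same nonzero eigenvalues as $M$. Choose $s$ large, avoiding the finitely many values that put an eigenvalue on the unit circle. Then add a small positive multiple of $I$ to $G$. ∎

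Both arguments also apply when $C$ is the orthogonal projection onto the leading eigenvectors of $R$ with nonzero eigenvalues. In (b), the leading spectral projection of $RG$ tends to $\Pi$. This justifies the remark on POD.

For $v\in\mathbb C^N$, write $x=v^*h$ and $x^+=v^*Wh$. If the two rows of $K$ are the real and imaginary parts of $v^*$, changing variables to $(x,\bar x)$ gives
$$\det M=\frac{|\mathbb E\,x^+\bar x|^2-|\mathbb E\,x^+x|^2}{(\mathbb E|x|^2)^2-|\mathbb E\,x^2|^2},\tag{4}$$
provided the denominator is positive. The same formula holds with training averages. A value above one forces $r(M)>1$.

Let $B$ be the backshift, which is unitary on the closed span of the process, and write $\langle x,y\rangle=\mathbb E\,x\bar y$. We call $(x,x^+)$ *admissible* if $x^+\in\mathcal H_0$ and $x=a'y_0+Bx^+$ for some $a\in\mathbb C^d$. Every pair $(v^*h_0,v^*Wh_0)$ is admissible. Conversely, approximating $x^+$ by finitely many lags shows that every admissible pair is a limit of such pairs for the nilpotent delay lines $h_t=(y_t',\dots,y_{t-m}')'$. Real pairs can be approximated with real $v$.

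**Lemma 2.** *For $0<|z|<1$, condition (3) holds at $z$ if and only if every admissible pair satisfies*
$$2\operatorname{Re}z\langle x^+,x\rangle\le(1+|z|^2)\|x\|^2.\tag{5}$$
*If $z$ is real and (3) fails, a real pair violates (5).*

*Proof.* Put $u=x-\bar zBx$ and $p=P_0\sum_{j\ge1}z^ja'y_j$. We have $\langle x^+,x\rangle=\langle x-a'y_0,Bx\rangle$ and $\bar zBx=\sum_{j\ge1}\bar z^jB^ju$. The right side of (5) minus the left side is therefore
$$\|u\|^2+2\operatorname{Re}\langle a'y_0,\bar zBx\rangle=\|u\|^2+2\operatorname{Re}\langle p,u\rangle=\|u+p\|^2-\|p\|^2.$$
For fixed $a$, the map $I-\bar zB$ is a bijection of $a'y_0+\mathcal H_{-1}$. Also $a'y_0+p=P_0a'X(z)$ and $p=zB^{-1}P_{-1}a'X(z)$. The minimum over $x^+$ is thus $a'\{D(z)-|z|^2V(z)\}\bar a$. For real $z$ this matrix is real, and real $a$ gives a real minimizer. ∎

*Proof of Theorem 1.* For $0<s<q$, inequality (5) holds on the whole circle $|z|=s$. Hence $|\langle x^+,x\rangle|\le\frac12(s+s^{-1})\|x\|^2$. Letting $s\uparrow q$ in Lemma 1(a) proves (a) and the upper bound in (c).

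If (3) fails at a real $z$, then some delay line and real $v$ satisfy $|v'WRv|>\frac12(|z|+|z|^{-1})v'Rv$. Lemma 1(b) with $K=v'$ gives the lower bound in (c), and gives (b) in this case.

Suppose finally that (3) fails at a nonreal $z$ and at no real point. Then $\mathcal H_0\ne\mathcal H_{-1}$. Otherwise $D$ would vanish while $V(0)=\mathbb E\,y_0y_0'\ne0$, and small real points would fail. Take a real unit vector $\varepsilon\in\mathcal H_0\ominus\mathcal H_{-1}$, and put $\zeta=\bar z/|z|$. By Lemma 2, some admissible pair has
$$\operatorname{Re}\bar\zeta\langle x^+,x\rangle=\|x\|^2+\delta,\qquad\delta>0.$$

The unit vectors $e_m=m^{-1/2}\sum_{k=1}^m\zeta^kB^k\varepsilon$ tend weakly to zero and satisfy $\|B^{-1}e_m-\zeta e_m\|\to0$. Moreover $\mathbb E\,e_m^2\to0$, because $\zeta^2\ne1$. For $A>0$, consider the admissible pair $(x+Ae_m,\,x^++AB^{-1}e_m)$. As $m\to\infty$, both $\mathbb E|x|^2$ and $\operatorname{Re}\bar\zeta\,\mathbb E\,x^+\bar x$ increase by $A^2$, while the other two moments in (4) are unchanged. In the limit, the numerator exceeds the denominator by at least $2\delta A^2-|\mathbb E\,x^+x|^2$. For large $A$ and then large $m$, the denominator is positive and (4) exceeds one. Approximation by a delay line and Lemma 1(b) prove (b). ∎

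*Proof of Corollary 1.* The forecast is $(I-z\Phi)^{-1}\Phi y_{-1}$ and the revision is $(I-z\Phi)^{-1}\varepsilon_0$. Thus (3) is $|z|^2(\Gamma-\Sigma)\preceq\Sigma$, or $|z|^2c\le1-c$. For $c>1/2$ this gives $q=q_{\mathbb R}=\sqrt{(1-c)/c}$. ∎

We turn to Theorem 2. Lemma 3 expands the sample stability margin, and Lemma 4 bounds its random part. Lemmas 5 and 6 then treat the two sides of the threshold.

Absorbing $\Sigma^{1/2}$ into $U$, we assume $\Sigma=I$. The largest eigenvalue of $\Phi\Gamma\Phi'$ is then $1-\kappa$. Put $\beta=(1+\rho)/(1-\rho)$, and let $m=m(n)$ be integers with
$$\frac{m^2\log m}{\pi^2n}\to\theta\in(0,\infty).$$
The average over $t=1,\dots,n$ is denoted by $\hat{\mathbb E}$. All $O_P$ and $o_P$ terms are uniform in the filters and frequencies involved. We use two preliminary facts.

**(A)** Stack $y_t,\varepsilon_{t+1},\dots,\varepsilon_{t-m+1}$ into a vector $Z_t$. By the Gaussian fourth moment formula, each entry of $\hat{\mathbb E}ZZ'$ has variance $O(1/n)$. The Frobenius norm of $\hat{\mathbb E}ZZ'-\mathbb EZZ'$ is therefore $O_P(m/\sqrt n)=o_P(1)$. So the average of a product of two linear forms in $Z_t$ differs from its population value by $o_P(1)$ times the product of their coefficient norms.

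**(B)** For $0\le k<m$, let $g_k$ be the $(d+1)\times d$ matrix with first row $\varepsilon_{n+1-k}'$ and remaining block $n^{-1/2}\sum_{t=1}^n\varepsilon_{t+1}\varepsilon_{t-k}'$. The entries of all the $g_k$ and $\varepsilon_{1-k}$ are uncorrelated with variance one. Uniformly over real linear combinations $Y$ of these entries with variance $O(\log m)$,
$$\mathbb E\,e^Y=(1+o(1))\,e^{\operatorname{Var}(Y)/2}.\tag{6}$$
Indeed, $Y=l'\varepsilon+\varepsilon'A\varepsilon$ for a standard Gaussian vector $\varepsilon$ and a symmetric traceless $A$. Summing over lags gives $\|A\|\le\sqrt{m\operatorname{Var}(Y)/n}=O(m^{-1/2})$. In an eigenbasis of $A$, with eigenvalues $a_i$,
$$\log\mathbb E\,e^Y=\sum_i\Big\{\frac{l_i^2}{2(1-2a_i)}-\frac12\log(1-2a_i)\Big\}=\frac{\operatorname{Var}Y}2\{1+O(\|A\|)\},$$
which proves (6). If $\operatorname{Var}Y\le\sigma^2$ with $\sigma^2\in[1/2,1]$, Markov's inequality then gives $P(Y>x)\le2e^{-x^2/(2\sigma^2)}$ for $0\le x=O(\sqrt{\log m})$.

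We parametrize filters as follows. For $|\zeta|=1$ and $\mu\in\mathbb C^d$, put
$$a'=\mu'(I-\bar\zeta\Phi),\qquad\nu'=\bar\zeta^2\mu'\Phi^2(I-\bar\zeta\Phi)^{-1},\qquad f_0=a-\nu.$$
These vectors are $O(|\mu|)$. Let $f_1,\dots,f_{m-1}\in\mathbb C^d$ be arbitrary, let $f_m=0$, and define
$$\xi_t=\sum_{k<m}f_k'\varepsilon_{t-k},\qquad x_t=\nu'y_t+\xi_t,\qquad x_t^+=x_{t+1}-a'y_{t+1}.\tag{7}$$
The margin, the energy and the sampling term are
$$Q=2\hat{\mathbb E}\big(|x|^2-\operatorname{Re}\bar\zeta x^+\bar x\big),\qquad\mathcal E=\sum_{k<m}|f_{k+1}-\zeta f_k|^2,\qquad\eta=n^{-1/2}\sum_{t=1}^n\varepsilon_{t+1}\xi_t.$$
Finally, put $\tilde x_t=x_t+\bar\zeta\mu'\Phi y_t$, so that $\tilde x_t-\xi_t=O(|\mu||y_t|)$. This correction is a Beveridge–Nelson decomposition at frequency $\zeta$ (see Phillips and Solo, 1992).

**Lemma 3.** *For the filters (7),*
$$Q=|\mu|^2-\mu'\Phi\Gamma\Phi'\bar\mu+\mathcal E+\frac2{\sqrt n}\operatorname{Re}(\bar\zeta\mu'\bar\eta)+\frac{|\tilde x_1|^2-|\tilde x_{n+1}|^2}n+o_P(1)(|\mu|^2+\mathcal E).$$

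*Proof.* Let $w_t=x_t^+-\zeta x_t$ and $p_t=\mu'\Phi y_t$. Substituting the autoregression gives
$$w_t+p_t=\sum_{k<m}(f_{k+1}-\zeta f_k)'\varepsilon_{t-k},\qquad\tilde x_{t+1}=\zeta\tilde x_t+w_t+\mu'\varepsilon_{t+1}.\tag{8}$$
Taking squared moduli in the second identity yields
$$-2\operatorname{Re}\bar\zeta w_t\bar x_t=|w_t+\mu'\varepsilon_{t+1}|^2+2\operatorname{Re}w_t\bar p_t+2\operatorname{Re}\bar\zeta\mu'\varepsilon_{t+1}\overline{\tilde x_t}+|\tilde x_t|^2-|\tilde x_{t+1}|^2.$$
The left side averages to $Q$. The first two terms on the right have total expectation $|\mu|^2+\mathbb E|w_t+p_t|^2-\mathbb E|p_t|^2$, and $\mathbb E|w_t+p_t|^2=\mathcal E$. The part of the third term due to $\tilde x_t-\xi_t$ has expectation zero. Apply (A) to these terms and telescope the last two. ∎

The next bound is related to the maximal deviation of spectral estimates (Woodroofe and Van Ness, 1967), but it holds for all windows at once.

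**Lemma 4.** *Fix $\delta>0$ and a positive integer $L$. With probability tending to one, all filters (7) satisfy*
$$|\xi_{n+1}|^2+|\eta|^2\le(1+\delta)\,\theta n\,(\mathcal E+|f_0|^2/L).$$

*Proof.* Extend the sequence $\zeta^{-k}f_k$ linearly to the left, reaching zero at $k=-L$. It vanishes at $-L$ and $m$, and its squared increments sum to $\mathcal E+|f_0|^2/L$. This quadratic form has orthonormal eigenvectors and eigenvalues
$$\varphi_j(k)=\sqrt{\tfrac2{m+L}}\sin\tfrac{\pi j(k+L)}{m+L},\qquad\lambda_j=4\sin^2\tfrac{\pi j}{2(m+L)}\ge\tfrac{4j^2}{(m+L)^2},$$
for $1\le j<m+L$. Put $\hat g_j(\zeta)=\sum_{k=0}^{m-1}\varphi_j(k)\zeta^kg_k$. The vector $(\xi_{n+1},\eta')'$ equals $\sum_kg_kf_k$. By Cauchy–Schwarz, its squared norm is at most $\Xi(\zeta)(\mathcal E+|f_0|^2/L)$, where
$$\Xi(\zeta)=\sum_j\|\hat g_j(\zeta)\|_F^2/\lambda_j.$$
This is a nonnegative trigonometric polynomial of degree less than $m$. By Bernstein's inequality, its maximum is $1+o(1)$ times its maximum over $\lceil m\log m\rceil$ equally spaced points.

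By (B) and a union bound, the real and imaginary parts of all entries of all $\hat g_j$ are at most $3\sqrt{\log m}$ in absolute value on this grid, with probability tending to one. The terms with $j>j_0$ then contribute $O(m^2\log m/j_0)$ to $\Xi$.

Fix $j_0$ and $\delta_1>0$. A real unit linear functional of $(\hat g_1,\dots,\hat g_{j_0})$ has coefficient arrays $\operatorname{Re}(\zeta^kb_k)$ on $g_k$, where $\sum_k|b_k|^2\le1$. Its variance is
$$\tfrac12\sum_k|b_k|^2+\tfrac12\operatorname{Re}\sum_k\zeta^{2k}\,b_k\!\cdot b_k\le1,$$
where the dot product is bilinear. The sequence $b_k\cdot b_k$ has supremum and total variation $O(1/m)$. Summation by parts therefore bounds the variance by $1/2+o(1)$ when $|\operatorname{Im}\zeta|\ge m^{-3/4}$.

At these grid points the functional exceeds $\sqrt{(1+\delta_1)\log m}$ with probability at most $m^{-1-\delta_1+o(1)}$. At each of the other $O(m^{1/4}\log m)$ points the probability is at most $2m^{-1/2}$. A union bound over the grid and a fixed finite net of functionals gives
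$$\sum_{j\le j_0}\|\hat g_j\|_F^2\le(1+2\delta_1)\log m$$
on the grid, with probability tending to one. Since $\lambda_1\sim\pi^2/m^2$, large $j_0$ and small $\delta_1$ prove the lemma. ∎

The memory length $\beta N$ in the next two lemmas is the familiar cutoff for the coefficients of powers of a Blaschke factor (see Szehr and Zarouf, 2020). We prove the estimates that are needed.

**Lemma 5.** *Let $\theta<\kappa$ and $0<\delta<1$. With probability tending to one, every linear reservoir of size $N\le(1-\delta)m/\beta$ has $r(WC)<1$ at every aperture.*

*Proof.* Fix $\kappa_1\in(\theta,\kappa)$, so that $\kappa_1<1$. We have
$$\frac{2|\mu||\eta|}{\sqrt n}\le\kappa_1|\mu|^2+\frac{|\eta|^2}{\kappa_1n},\qquad|\tilde x_{n+1}|^2\le\frac{|\xi_{n+1}|^2}{\kappa_1}+O_P(1)|\mu|^2.$$
Insert these bounds in Lemma 3, and apply Lemma 4 with large $L$ and a small tolerance. For some $c_1>0$, with probability tending to one,
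$$Q\ge c_1(|\mu|^2+\mathcal E)\quad\text{for all filters (7).}\tag{9}$$

Now take a reservoir and $v\in\mathbb C^N$, and put $\phi_k'=v^*W^kU$. If all $\phi_k$ vanish, then $v^*Rv=v^*WRv=0$. Otherwise normalize so that $\sum_k|\phi_k|^2=1$.

Each coordinate of $\sum_k\phi_kz^k$ is a polynomial of degree less than $N$ divided by $\prod_i(1-\lambda_iz)$, where the $\lambda_i$ are the eigenvalues of $W$. Divide it by $\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$, which has modulus one on the unit circle. The quotient is analytic for $|z|>\rho$ and at infinity, so its quadratic mean on $|z|=s$ decreases in $s$. For $1<s<1/\rho$, each factor of the product has modulus at most $(s-\rho)/(1-\rho s)$ on that circle. Consequently
$$|\phi_k|\le s^{-k}\Big(\frac{s-\rho}{1-\rho s}\Big)^N.$$
The fraction has logarithmic derivative $\beta$ at $s=1$. Fix $s>1$ so close to one that the fraction is at most $s^{(1+\delta)\beta}$ and $s\,r(\Phi)<1$. Then $v^*h_t=\sum_k\chi_k'\varepsilon_{t-k}$, where
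$$\chi_k'=\sum_{j\le k}\phi_j'\Phi^{k-j}=O\big(s^{(1-\delta^2)m-k}\big),$$
and $\sum_k|\chi_k|^2$ is bounded above and away from zero.

Given $\zeta$, choose $\mu$ so that $a=\phi_0$, and put $f_k'=\chi_k'-\nu'\Phi^k$ for $k<m$. The resulting filter (7) differs from $v^*h_t$ by at most
$$O(s^{-\delta^2m})\sum_{k\ge m}s^{m-k}|\varepsilon_{t-k}|.$$
Since $v^*Wh_t=v^*h_{t+1}-\phi_0'y_{t+1}$, this bound and (A) give
$$2(v^*Rv-\operatorname{Re}\bar\zeta\,v^*WRv)=Q+O_P(s^{-\delta^2m}).$$
The variance of $x_t$ is bounded away from zero, and $\sum_k|f_k|^2\le m^2\mathcal E$. Thus (9) gives $Q\ge c_2/m^2$ with $c_2>0$, which dominates the error. As $\zeta$ is arbitrary, $|v^*WRv|\le v^*Rv$, and Lemma 1(a) applies. ∎

**Lemma 6.** *Let $\theta>\kappa$, and let $\delta>0$ satisfy $(1-3\delta)\theta>\kappa$. With probability tending to one, for every aperture some linear reservoir of size $(1+\delta)m/\beta+O(\sqrt m)$ has $r(WC)>1$.*

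*Proof.* We select a frequency, construct a filter for which (4) exceeds one, and realize that filter in a reservoir. Throughout, $O(m^{-\infty})$ means $O(m^{-p})$ for every $p$.

*Selecting a frequency.* Choose a smooth real $F$, compactly supported in $(0,1)$, with $\int(dF/dt)^2=1$ and $\int F^2\ge(1-\delta)/\pi^2$. Put $N_1=\lceil(1+\delta)m/\beta\rceil$. Fix $\omega_0\in(0,\pi/8)$ so small that
$$N_1\frac{1-\rho^2}{|1-\rho e^{it}|^2}\ge(1+\delta/2)m\qquad\text{for }|t|\le3\omega_0.\tag{10}$$
Let $\Omega$ be a grid in $[\omega_0,2\omega_0]$ with spacing $m^{\delta-1}$. For $\omega\in\Omega$, define
$$\psi_k=\sqrt m\,F(k/m)e^{ik\omega},\qquad\Psi_t=\sum_k\psi_k\varepsilon^{(1)}_{t-k},\qquad\sigma^2=\sum_k|\psi_k|^2\sim m^2\!\int F^2,$$
where $\varepsilon^{(1)}$ is the first coordinate of $\varepsilon$. With $\mu_0$ a real unit leading eigenvector of $\Phi\Gamma\Phi'$, put
$$Y_\omega=\frac{\sqrt2}{\sigma\sqrt n}\operatorname{Re}\sum_{t=1}^n\mu_0'\varepsilon_{t+1}\Psi_t.$$
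Repeated summation by parts shows that these variables have variances $1+O(m^{-\infty})$ and covariances $O(m^{-\infty})$. They are uncorrelated with $\Psi_1$ and $\Psi_{n+1}$.

Let $u=\sqrt{2(1-2\delta)\log m}$, and define
$$\mathcal G_\omega=\big\{|Y_\omega-u|+(|\Psi_1|+|\Psi_{n+1}|)/m\le\sqrt u\big\},\qquad I_\omega=e^{uY_\omega-u^2/2}\,\mathbf 1_{\mathcal G_\omega}.$$
By (6), the weight $e^{uY_\omega-u^2/2}$ has total mass $1+o(1)$. Under this weight, $Y_\omega-u$ and the real and imaginary parts of $\Psi_1/m$ and $\Psi_{n+1}/m$ have bounded exponential moments. Hence $\mathbb EI_\omega\to1$ uniformly. Equation (6) also gives $\mathbb EI_\omega I_{\omega'}\le1+o(1)$ for distinct frequencies, while
$$\mathbb EI_\omega^2\le e^{u^2/2+u^{3/2}}\,\mathbb EI_\omega=m^{1-2\delta+o(1)}=o(|\Omega|).$$
By Chebyshev's inequality, some $\mathcal G_\omega$ occurs with probability tending to one. Select such an $\omega$.

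*Constructing the filter.* Put $\zeta=e^{i\omega}$, $\mu=-\kappa^{-1/2}\zeta\mu_0$ and $\ell=\lceil\sqrt m\rceil$. With $e_1$ the first coordinate vector and $f_0=a-\nu$, take
$$f_k=\psi_ke_1+\zeta^k(1-k/\ell)_+f_0.$$
Then $\mathcal E\to1$. The second summand contributes only $O_P(\ell)$ to $\eta$, $\xi_1$ and $\xi_{n+1}$. On $\mathcal G_\omega$, the values of $x_t$ and $\tilde x_t$ at $t=1$ and $t=n+1$ are therefore $o_P(\sqrt n)$. Since $|\mu|^2-\mu'\Phi\Gamma\Phi'\bar\mu=1$, Lemma 3 yields
$$Q\le2-2\sqrt{(1-3\delta)\theta/\kappa}+o_P(1),$$
which is negative and bounded away from zero. By (A), $\hat{\mathbb E}|x|^2=(1+o_P(1))\sigma^2$. For some $c_3>0$, with probability tending to one, it follows that
$$|\hat{\mathbb E}\,x^+\bar x|^2-(\hat{\mathbb E}|x|^2)^2\ge c_3m^2.\tag{11}$$

We next show that the other two moments in (4) are $o_P(m)$. By (8), both $w_t$ and $\tilde w_t=x_{t+1}-\zeta x_t=w_t+a'y_{t+1}$ have coefficient norm $O(1)$ in $Z_t$. The norms for $x_t$ and $x_t-\Psi_t$ are $O(m)$ and $O(m^{1/4})$.

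For each fixed frequency, $\mathbb E\,w_t\Psi_t$ and $\mathbb E\,\tilde w_t\Psi_t$ equal $\sum_k(\psi_{k+1}-\zeta\psi_k)\psi_k+o(1)$, because $\Psi_t$ involves only lags of order $m$. This sum is $O(1)$ by summation by parts, since $\zeta^2$ stays away from one. Fact (A) now gives $\hat{\mathbb E}\,wx=o_P(m)$ and $\hat{\mathbb E}\,\tilde wx=o_P(m)$. Squaring $x_{t+1}=\zeta x_t+\tilde w_t$ and averaging,
$$(1-\zeta^2)\,\hat{\mathbb E}\,x^2=2\zeta\,\hat{\mathbb E}\,\tilde wx+\hat{\mathbb E}\,\tilde w^2+(x_1^2-x_{n+1}^2)/n=o_P(m).$$
Hence $\hat{\mathbb E}\,x^+x=\zeta\hat{\mathbb E}\,x^2+\hat{\mathbb E}\,wx=o_P(m)$ as well. By (11), the numerator of (4) exceeds its denominator by at least $c_3m^2/2$, and the denominator is of order $m^4$.

*Realizing the filter.* Take a delay line storing $y_t,\dots,y_{t-\ell}$, together with the chain
$$k_t^{(0)}=\rho k_{t-1}^{(0)}+e_1'(y_t-\Phi y_{t-1}),\qquad k_t^{(j)}=\rho k_{t-1}^{(j)}+k_{t-1}^{(j-1)},\quad0<j<N_1.$$
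This reservoir has the stated size and spectral radius $\rho$. The delay line represents $x_t-\Psi_t$ exactly. The transfer functions from $\varepsilon^{(1)}$ to the chain span the polynomials of degree less than $N_1$ divided by $(1-\rho z)^{N_1}$. In the Hardy space $H^2$, this is the orthogonal complement of the orthonormal family $z^j\mathcal B(z)$, $j\ge0$, where $\mathcal B(z)=\{(z-\rho)/(1-\rho z)\}^{N_1}$.

We claim that $\psi(z)=\sum_k\psi_kz^k$ is within $O(m^{-\infty})$ of this span. Let $\chi$ be a smooth cutoff equal to one on $[-5\omega_0/2,5\omega_0/2]$ and supported in $(-3\omega_0,3\omega_0)$. Summation by parts gives $(1-\chi(t))\psi(e^{it})=O(m^{-\infty})$, and Bessel's inequality controls this part.

Write $\mathcal B(e^{it})=e^{iN_1\vartheta(t)}$. The derivative of $\vartheta$ is the fraction in (10). The inner product of $\chi\psi$ with $z^j\mathcal B$ is
$$\frac1{2\pi}\sum_{k<m}\psi_k\int\chi(t)\,e^{-i\{(j-k)t+N_1\vartheta(t)\}}\,dt.$$
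By (10), the phase has derivative at least $j+\delta m/2$, and its higher derivatives are $O(m)$. Repeated integration by parts bounds the inner product by $O((j+m)^{-p})$ for every $p$. Summing the squares proves the claim.

Replace $\psi$ by its projection onto the span. The new filter has the form $v^*h_t$, and $v^*U=a'+O(m^{-\infty})$. By Markov's inequality and a union bound over $\Omega$ and $t\le n+1$, the replacement changes $x_t$ and $x_t^+$ by $O_P(m^{-p})$ for every $p$. Thus (4) still exceeds one, and Lemma 1(b) completes the proof. ∎

*Proof of Theorem 2.* The definition of $m$ gives $m\sim\pi\sqrt{2\theta n/\log n}$. Apply Lemma 5 with $\theta\uparrow\kappa$ and Lemma 6 with $\theta\downarrow\kappa$, letting $\delta\downarrow0$ in each. ∎

*Proof of Theorem 3.* Fix a linear reservoir $(W,U)$ with population conceptor $C^\circ$ at aperture $\alpha$, and put $A^\circ=WC^\circ$. Use a norm in which $W$ is a contraction. Since $\tanh x=x+O(|x|^3)$, induction shows that the tanh states for $(W,\gamma U,0)$ equal $\gamma$ times the linear states started at zero, up to $O(\gamma^3)$ uniformly in time. By the ergodic theorem, the conceptor at aperture $\alpha/\gamma$ satisfies
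$$\limsup_{n\to\infty}\|C-C^\circ\|=O(\gamma^2)\quad\text{almost surely.}\tag{12}$$

In case (a), Theorem 1 gives $r(A^\circ)<1$. Take a norm in which $A^\circ$ contracts. For small $\gamma$ and large $n$, the filtered updates map a fixed small ball into itself and are uniform contractions there.

In case (b), Theorem 1 and Lemma 1(b) provide a nilpotent $W$ such that $r(A^\circ)>1$ and $A^\circ$ has no eigenvalue on the unit circle. An orthogonal change of basis makes $W$ strictly triangular and only conjugates $A^\circ$. Append one or more isolated neurons with self-weight $\rho$ and no input. This adds only zero eigenvalues to $A^\circ$.

The matrix of absolute values of the entries of $W$ now has spectral radius $\rho$. Hence network (1) is a contraction in a weighted maximum norm, for every input and all nearby weights. It has the echo state property, and its states depend continuously on the weights, uniformly in time for inputs bounded by one.

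Let $\Pi_+$ be the spectral projection of $A^\circ$ onto its unstable subspace. On bounded sequences indexed by $t\le0$, consider the continuously differentiable map
$$h\mapsto\Big(\big(h_t-\tanh(Ah_{t-1}+u_t)\big)_{t\le0},\ \Pi_+h_0\Big).$$
At $h=0$, $A=A^\circ$ and $u=0$, its derivative is invertible: the stable component is solved forward from $-\infty$, and the unstable component backward from time zero. By the implicit function theorem, whenever $A-A^\circ$ and $\sup_t|u_t|$ are small, the recursion has a solution for every small value of $\Pi_+h_0$. It therefore has infinitely many solutions.

Take $A=WC$ and $u_t=\gamma Uy_t+b$. First choose $\gamma$ small using (12), and then a small neighborhood of $(W,\gamma U,0,\alpha/\gamma)$. This proves (b). ∎

*Proof of Proposition 1.* We use Gaussian conditioning, as in Bolthausen (2014). Condition on $U$, $b$ and the data, and suppose $T_0\le N$. Apply Gram–Schmidt to $h_1,\dots,h_{T_0}$, choosing a new orthogonal direction by a fixed rule whenever a state is dependent on its predecessors. This gives orthonormal vectors $e_t$ with $h_t\in\operatorname{span}(e_1,\dots,e_t)$, and $e_t$ is determined by $We_1,\dots,We_{t-1}$.

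Given these images, $W$ keeps its Gaussian law on the orthogonal complement of $e_1,\dots,e_{t-1}$. The vectors $We_t$ are therefore independent $\mathcal N(0,\rho^2I/N)$. The range of $C$ lies in the span of the $e_t$ and $\|C\|\le1$, so $\|WC\|\le\|(We_1,\dots,We_{T_0})\|$. The theorem restated below gives the bound. If $T_0>N$, apply that theorem to $W$ itself. ∎

**Theorem** (Davidson and Szarek, 2001, Theorem II.13). *If an $N\times k$ matrix $G$, with $k\le N$, has independent $\mathcal N(0,1/N)$ entries, then $P(\|G\|>1+\sqrt{k/N}+x)\le e^{-Nx^2/2}$ for every $x>0$.*
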